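\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Coop}{\mathrm{Coop}}
\newcommand{\eGFB}{\epsilon\mathrm{GFB}}
\newcommand{\DUPOC}{\mathrm{DUPOC}}
\newcommand{\CIMCIC}{\mathrm{CIMCIC}}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\DB}{\mathrm{DB}}
\newcommand{\Sim}{\textsc{Simulate}}
\newcommand{\Prove}{\textsc{Prove}}

\title{Provable Robustness Implies Compatibility\\ in the Program Game Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a program game, players are represented by programs that can read one another's source code. Several programs cooperate robustly with themselves in the Prisoner's Dilemma, some by proof search and some by simulation. Oesterheld (2022) showed, pair by pair, that four of them also cooperate with one another. We prove a general theorem that explains why. Call a randomized program \emph{provably robust} if Peano arithmetic proves two things about it. First, its action depends only on how the participating programs play against one another and against themselves, and on what is provable about that play. Second, every provably correct reimplementation of it cooperates with itself with probability one. We show that provably robust programs always cooperate with each other with probability one, whatever their inner workings and for any number of players. In the two-player game, any two of them that are in equilibrium with themselves are therefore in equilibrium with each other. For programs that use their input only to simulate that play and to prove statements about it, provable self-cooperation alone suffices. Running time is unrestricted, and failure to halt counts as defection. Examples show that neither condition, nor the requirement of provability, can be dropped.
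\end{abstract}

\section{Introduction}

In the \emph{program games} of \citet[Sect.~10.4]{Rubinstein1998} and \citet{Tennenholtz2004}, each player delegates her move to a program that sees the source code of all the players' programs. This makes cooperation an equilibrium outcome of the one-shot Prisoner's Dilemma. It suffices that both players use a program that cooperates exactly with copies of itself \citep{McAfee1984,Howard1988}.

Such an equilibrium requires agreement on every character of the code. Later work found programs that need less agreement. Some search for a proof that the opponent cooperates \citep{Barasz2014,Critch2019,Critch2022}. Others simulate the opponent \citep{Oesterheld2019,Cooper2025}. But if players had to agree on which of these methods to use, the coordination problem would only have moved up a level. \citet{Oesterheld2022} raised this issue and showed that four well-known programs, three proof-based and one simulation-based, all cooperate with each other.

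This leaves open whether the next method will be compatible with the earlier ones, and whether a designer can secure compatibility with programs she has never seen. The sufficient conditions we know of fix the mechanism in advance. \citet{Barasz2014} observe that FairBots with different proof systems cooperate, and \citet{Critch2019} proves cooperation among all suitably bounded agents that reward a proof of cooperation. \citet{Duclaux2026} machine-check the outcomes for a library of particular programs.

We show that compatibility follows from robustness itself. We give two conditions that a designer can check on her own program. The first says that the program reacts only to the participants' play and to what is provable about it. The second says that its self-cooperation survives provably correct reimplementation. Neither condition prescribes how the program works. \emph{All programs for which Peano arithmetic ($\PA$) proves both conditions cooperate with each other} (Theorem~\ref{thm:main}). To our knowledge, this is the first compatibility result that does not presuppose a mechanism. It holds for any number of players, and for any pure action in place of cooperation.

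The main step is a characterization of these programs (Proposition~\ref{prop:generous}). Provably in $\PA$, each of them has the following property: if full cooperation is provable but fails, then the program is strictly more cooperative than the least cooperative participant. L\"obian reasoning and $\epsilon$-grounding are two ways of having this property. For deterministic programs, we obtain a converse to L\"obian cooperation: the two conditions force the program to reward proofs of cooperation.

For programs assembled from simulations of the participants' play and proof searches about it, both conditions follow from provable self-cooperation. We also cover preliminary tests such as PrudentBot's, and so recover the theorem of \citet{Oesterheld2022}. As in that paper, running time is ignored, except in one result about bounded proof search.

\section{Defining the program game}

There are $n\geq 2$ players with a common finite action set $A$ that contains actions $C$ and $D$. The main example is the Prisoner's Dilemma in Table~\ref{table:pd}. There, a player who cooperates with probability $u$ against an opponent who cooperates with probability $v$ earns $1+3v-u$.

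\begin{table}[h]
\centering
\begin{tabular}{c|cc}
 & $C$ & $D$\\\hline
$C$ & $3,3$ & $0,4$\\
$D$ & $4,0$ & $1,1$
\end{tabular}
\caption{The Prisoner's Dilemma}
\label{table:pd}
\end{table}

A \emph{program} is any Turing machine with private fair coins. Its input is a tuple $x=(x_1,\dots,x_n)$ of programs. We write $p(x)(a)$ for the probability that $p$ halts on $x$ with output $a$. So $p(x)$ is a vector with sum at most $1$. We compare such vectors coordinatewise and write $\delta_C$ for the point mass on $C$.

If the players submit $x_1,\dots,x_n$, then $x_i$ is run on $(x_i,x_{i+1},\dots,x_{i-1})$. Thus each program finds its own code in the first position and is not told its player number. For payoffs, a run that does not halt counts as $D$. Nash equilibrium allows deviations to arbitrary programs.

For a map $\pi\colon\{1,\dots,n\}\to\{1,\dots,n\}$, let $x_\pi=(x_{\pi(1)},\dots,x_{\pi(n)})$. The \emph{table} $T(x)$ has one entry for each $\pi$:
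\[
T_\pi(x)=x_{\pi(1)}(x_\pi).
\]
For $n=2$ it has four entries, which record how each of the two programs plays against the other and against itself. Let
\[
m(x)=\min_\pi T_\pi(x)(C),
\]
and let $\Coop(x)$ be the statement $m(x)=1$. It implies that the profile $x$ yields $(C,\dots,C)$ with probability one. We write $\bar p=(p,\dots,p)$. We write $q\equiv p$ if $q(x)=p(x)$ for all $x$.

Let $\Box\varphi$ say that $\varphi$ is provable in $\PA$, with numerals substituted for its free variables. Let $\PA+1$ be $\PA+\Con(\PA)$. We use the soundness of these theories, the standard properties of $\Box$ \citep{Boolos1993}, and the following result.

\begin{lemma}[\citealp{Lob1955}]
If $\PA\vdash\Box\varphi\to\varphi$, then $\PA\vdash\varphi$. Moreover, $\PA$ proves the universal closure of $\Box(\Box\varphi\to\varphi)\to\Box\varphi$.
\end{lemma}

We write $p^t(x)$, $T^t(x)$ and $m^t(x)$ for the quantities obtained by counting only runs of at most $t$ steps. They are rational, computable and nondecreasing in $t$. Conversely, every computable nondecreasing sequence $(\mu_t)$ of nonnegative rational vectors with sums at most $1$ can be \emph{realized}: there is a program with output probabilities $\sup_t\mu_t$. Appendix~\ref{app} explains how $\PA$ handles these notions.

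\section{Defining robust programs}

Write $\boxdot\varphi$ for $\varphi\wedge\Box\varphi$. We need both conjuncts because $\PA$ cannot in general infer truth from provability.

\begin{definition}
A program $p$ is \emph{provably robust} if $\PA$ proves both of the following sentences:
\begin{align}
&\forall x,y\colon\quad \boxdot\big(T(x)=T(y)\big)\ \to\ p(x)=p(y), \tag{O}\\
&\forall q\colon\quad \boxdot(q\equiv p)\ \to\ \Coop(\bar q). \tag{R}
\end{align}
\end{definition}

Condition (O) says that $p$ is \emph{outcome-based}. It may analyze its input in any way, but it must treat two inputs alike when their tables are equal and provably so. The condition covers all inputs, including those whose first entry is not $p$. It is a relative of the behavioral agents and the rank~$0$ modal agents of \citet{Barasz2014}. It excludes the program that cooperates only with exact copies.

Condition (R) says that self-cooperation is \emph{reproducible}. If someone rewrites $p$ and proves the new version correct, then the new version still cooperates with itself. The condition does not ask that any two different programs cooperate.

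Many programs reach their input only through two subroutines.
\begin{itemize}
\item $\Sim(\pi)$ runs $x_{\pi(1)}$ on $x_\pi$ with fresh coins. If that run halts, the call returns its action.
\item $\Prove(S,\psi)$ searches for a proof of $\psi(T(x))$ in $S$. If it finds one, the call returns, with no further information. Here $S$ is given as $\PA$ plus an enumerable set of axioms. The statement $\psi$ is about a table: it is a sentence of arithmetic with extra predicates for ``$r<T_\pi(a)$'', where $r$ ranges over the rationals.
\end{itemize}
A \emph{prove-and-simulate program} is any randomized algorithm whose only access to its input is through these calls. It may make any number of calls and choose them adaptively. Here are three examples for $n=2$.
\begin{itemize}
\item $\DUPOC$, the FairBot of \citet{Barasz2014}, waits for a $\PA$-proof of $x_2(x_2,x_1)(C)=1$ and then cooperates.
\item $\CIMCIC$ \citep{Critch2022} waits for a $\PA$-proof of $x_1(x_1,x_2)(C)=1\to x_2(x_2,x_1)(C)=1$ and then cooperates.
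\item $\eGFB$ \citep{Oesterheld2019} cooperates with a rational probability $\epsilon>0$. Otherwise it runs $x_2$ on $(x_2,x_1)$ and copies the result.
\end{itemize}
For each of them, $\PA\vdash\Coop(\bar p)$. For $\DUPOC$ this is L\"ob's theorem. In self-play, the query of $\CIMCIC$ is a tautology. The self-play cooperation probability $u$ of $\eGFB$ satisfies $u=\epsilon+(1-\epsilon)u$.

\section{Compatibility results}

\subsection{A characterization of provably robust programs}

We will eventually apply L\"ob's theorem to $\Coop(x)$. So we must find out, within $\PA$, what a robust program does if cooperation is provable but fails. We first show that its behavior is then monotone in the table. The argument adapts a classical one for extensional computable operations \citep{Rice1953,Myhill1955}. That argument switches a program from one behavior to another, which normally destroys provable equality. Here the switch is harmless, because both behaviors provably equal full cooperation.

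\begin{lemma}\label{lem:monotone}
If $\PA$ proves \textup{(O)} for $p$, then $\PA$ proves
\[
\forall x,y\colon\quad \Box\Coop(x)\wedge\Box\Coop(y)\wedge T(x)\leq T(y)\ \to\ p(x)\leq p(y).
\]
\end{lemma}

\begin{proof}
Given $x,y$, an action $a$ and a rational $r$, we use the recursion theorem to define a tuple $z$ of pairwise distinct programs. Let $s$ be the least number with $p^s(z)(a)>r$, or $s=\infty$ if there is none. On input $z_\pi$, the program $z_{\pi(1)}$ realizes the sequence
\[
\mu_t=\begin{cases}
T^t_\pi(x) & \text{if } t<s,\\
\max\big(T^s_\pi(x),\,T^t_\pi(y)\big) & \text{if } t\geq s,
\end{cases}
\]
where the maximum is coordinatewise. The input $z_\pi$ determines $\pi$, and whether $t<s$ is decided by running $p$ for $t$ steps on all coin sequences. So the sequence is computable.

If $T(x)\leq T(y)$, the sequence is nondecreasing and bounded by $T_\pi(y)$. Its limit is $T_\pi(x)$ if $s=\infty$ and $T_\pi(y)$ otherwise. Hence $\PA$ proves, for all $x,y,a,r$, that $T(x)\leq T(y)$ implies
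\begin{equation}\label{eq:switch}
\big[\,p(z)(a)\leq r\ \wedge\ T(z)=T(x)\,\big]\quad\text{or}\quad
\big[\,p(z)(a)>r\ \wedge\ T(z)=T(y)\,\big].
\end{equation}
In particular, $\PA$ proves that $\Coop(x)\wedge\Coop(y)$ implies $T(z)=T(x)=T(y)$.

Now reason in $\PA$ and assume the three hypotheses. The last implication is a theorem of $\PA$, so we may use it under $\Box$. This gives
\[
\Box\big(T(z)=T(x)\big)\quad\text{and}\quad\Box\big(T(z)=T(y)\big).
\]
Suppose that $p(x)\leq p(y)$ fails. Choose $a$ and $r$ with $p(y)(a)\leq r<p(x)(a)$. In the first case of \eqref{eq:switch}, (O) gives $p(z)(a)=p(x)(a)>r$. In the second case, (O) gives $p(z)(a)=p(y)(a)\leq r$. Both cases are contradictory.
\end{proof}

Call $p$ \emph{generous} if
\begin{equation}
\forall x\colon\quad \Box\Coop(x)\wedge m(x)<1\ \to\ p(x)(C)>m(x). \tag{G}
\end{equation}

\begin{proposition}\label{prop:generous}
Suppose $\PA$ proves \textup{(O)} for $p$. Then $\PA$ proves \textup{(R)} if and only if $\PA$ proves \textup{(G)}.
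\end{proposition}

The idea is to turn a failure of generosity at $x$ into a failure of self-cooperation. We rewrite $p$ so that its cooperation in self-play is capped at $m(x)$. The cap is provably irrelevant, because $m(x)$ is provably $1$. By monotonicity, it is irrelevant in fact as well. So the capped program is a correct reimplementation that does not fully cooperate with itself.

\begin{proof}
Suppose $\PA$ proves (R). Taking $q=p$ shows that $\PA\vdash\Coop(\bar p)$.

Given $x$ and a rational $r$, define a program $q$ by the recursion theorem. On inputs other than $\bar q$, it runs $p$. On input $\bar q$, it realizes the nondecreasing sequence
\[
\mu_t=\begin{cases}
\min\big(p^t(\bar q)(C),\,m^t(x)\big)\cdot\delta_C & \text{if } m^t(x)\leq r,\\
p^t(\bar q) & \text{if } m^t(x)>r.
\end{cases}
\]
Then $\PA$ proves, for all $x$ and $r$,
\begin{align}
m(x)>r\ &\to\ q\equiv p,\label{eq:released}\\
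m(x)\leq r\ &\to\ q(\bar q)=\min\big(p(\bar q)(C),\,m(x)\big)\cdot\delta_C.\label{eq:capped}
\end{align}

Now reason in $\PA$ and suppose (G) fails at $x$. That is,
\[
\Box\Coop(x),\qquad m(x)<1,\qquad p(x)(C)\leq m(x).
\]
Choose a rational $r$ with $m(x)\leq r<1$ and take the corresponding $q$.

\emph{Step 1: $q$ is provably correct.} From $\Box\Coop(x)$ and $r<1$ we get $\Box(m(x)>r)$. Using \eqref{eq:released} under $\Box$ gives $\Box(q\equiv p)$, and hence $\Box\boxdot(q\equiv p)$. Since (R) is a theorem of $\PA$, we may use it under $\Box$ too. This gives $\Box\Coop(\bar q)$.

\emph{Step 2: $q$ is correct.} Every entry of $T(\bar q)$ equals $q(\bar q)$. By \eqref{eq:capped}, $q(\bar q)\leq m(x)\cdot\delta_C$. Therefore $T(\bar q)\leq T(x)$ and $T(\bar q)\leq T(\bar p)$. Cooperation is provable for each of $\bar q$, $x$ and $\bar p$. So Lemma~\ref{lem:monotone} gives
\[
p(\bar q)(C)\leq p(x)(C)\leq m(x)\qquad\text{and}\qquad p(\bar q)\leq p(\bar p)=\delta_C.
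\]
By the first inequality, the minimum in \eqref{eq:capped} equals $p(\bar q)(C)$. By the second, $p(\bar q)$ puts no mass on actions other than $C$. So $q(\bar q)=p(\bar q)$, and thus $q\equiv p$.

\emph{Step 3.} Steps 1 and 2 give $\boxdot(q\equiv p)$. By (R), $q(\bar q)(C)=1$. But $q(\bar q)(C)\leq m(x)<1$. This contradiction proves (G).

Conversely, suppose $\PA$ proves (G). If $q\equiv p$, then $m(\bar q)=p(\bar q)(C)$, so the conclusion of (G) is false at $\bar q$. Hence
\begin{equation}\label{eq:converse}
\PA\vdash\forall q\colon\ q\equiv p\ \to\ \big(\Box\Coop(\bar q)\to\Coop(\bar q)\big).
\end{equation}
Reason in $\PA$ and assume $\boxdot(q\equiv p)$. Using \eqref{eq:converse} under $\Box$, followed by the formalized version of L\"ob's theorem, gives $\Box\Coop(\bar q)$. Using \eqref{eq:converse} once more gives $\Coop(\bar q)$.
\end{proof}

\subsection{Cross-compatibility of provably robust programs}

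We state the result so that a program may act like different robust programs on different inputs.

\begin{proposition}\label{prop:compatible}
Let $x$ be a tuple of programs. Suppose that for each $\pi$ there is a provably robust program $p_\pi$ with
\[
\PA\vdash T_\pi(x)(C)\geq p_\pi(x_\pi)(C).
\]
Then $\PA\vdash\Coop(x)$. In particular, this holds if $x_1,\dots,x_n$ are all provably robust.
\end{proposition}

\begin{proof}
Reason in $\PA$ and assume $\Box\Coop(x)$ and $m(x)<1$. Choose $\pi$ with $T_\pi(x)(C)=m(x)$. We have $T_\rho(x_\pi)=T_{\pi\circ\rho}(x)$ for every $\rho$. So every entry of $T(x_\pi)$ is an entry of $T(x)$, and $T_\pi(x)$ is among them. It follows that $\Box\Coop(x_\pi)$ and $m(x_\pi)=m(x)<1$. By Proposition~\ref{prop:generous}, $p_\pi$ is generous. Thus
\[
m(x)=T_\pi(x)(C)\geq p_\pi(x_\pi)(C)>m(x_\pi)=m(x),
\]
a contradiction. We have shown that $\PA\vdash\Box\Coop(x)\to\Coop(x)$. L\"ob's theorem gives $\PA\vdash\Coop(x)$. For the last claim, take $p_\pi=x_{\pi(1)}$.
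\end{proof}

\subsection{Compatibility of proof-based and simulation-based approaches}

For prove-and-simulate programs, it is enough to verify a single match.

\begin{proposition}\label{prop:interface}
A prove-and-simulate program $p$ is provably robust if and only if $\PA\vdash\Coop(\bar p)$.
\end{proposition}

\begin{proof}
Necessity is the case $q=p$ of (R). For sufficiency, we prove (O) and (G) in $\PA$ and apply Proposition~\ref{prop:generous}.

A \emph{transcript} lists the coins of $p$ itself, its calls, their answers and its output. On input $x$, a transcript has probability zero if one of its $\Prove$ calls does not return. Otherwise its probability is that of its coins, multiplied by one number $T_\pi(x)(a)$ for each $\Sim$ call. If $\Box(T(x)=T(y))$, then induction on $\psi$ gives $\Box(\psi(T(x))\leftrightarrow\psi(T(y)))$ for every $\psi$. So the same $\Prove$ calls return on $x$ and on $y$. If also $T(x)=T(y)$, every transcript has the same probability on both inputs. This proves (O).

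Call a transcript \emph{good} if its output is $C$, all its simulations are answered by $C$, and all its $\Prove$ calls return on input $\bar p$. Let $w_k$ be the total probability of the coins of the good transcripts with exactly $k$ simulations. The function $f(u)=\sum_{k\geq0}w_ku^k$ is nondecreasing on $[0,1]$.

Assume $\Box\Coop(x)$. Since $\Box\Coop(\bar p)$, the same $\Prove$ calls return on $x$ and on $\bar p$. Each simulation on input $x$ returns $C$ with probability at least $m(x)$. Therefore
\begin{equation}\label{eq:series}
p(x)(C)\geq f(m(x)).
\end{equation}

On input $\bar p$, every simulation is another run of $p$ on $\bar p$. No such run outputs an action other than $C$, since a halting run has positive probability and $p(\bar p)=\delta_C$. Let $u_d$ be the probability that the run halts with at most $d$ levels of nested runs, counting itself. Then $u_0=0$, $u_{d+1}=f(u_d)$ and $\sup_d u_d=1$.

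If $p(x)(C)\leq m(x)$, then \eqref{eq:series} gives $f(m(x))\leq m(x)$. By induction, $u_d\leq m(x)$ for all $d$, and so $m(x)=1$. This proves (G).
\end{proof}

So $\DUPOC$, $\CIMCIC$ and $\eGFB$ are provably robust. So are programs that use stronger theories, vote over several simulations, or mix proofs with simulations, as long as $\PA$ proves their self-cooperation.

Proposition~\ref{prop:generous} also applies to programs that are not written with these subroutines. One example is the program suggested by Payor's lemma \citep{Critch2023}, which waits for a proof of
\[
\Box\big(x_1(x_1,x_2)(C)=1\big)\ \to\ x_2(x_2,x_1)(C)=1.
\]
Another enumerates the finite runs of all participants and cooperates with probability $\min(1,m(x)+\epsilon)$. Both visibly satisfy (O) and (G) in $\PA$.

\subsection{Compatibility with PrudentBot and with bounded proof search}

Some programs examine their opponent before they attempt to cooperate. Such tests may violate (O), but they do no harm when they are passed.

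\begin{proposition}\label{prop:tests}
Suppose that on every input $x_\pi$, the program $x_{\pi(1)}$ performs a deterministic computation that terminates, and then runs some provably robust program on $x_\pi$. Then $\PA\vdash\Coop(x)$.
\end{proposition}

\begin{proof}
$\PA$ verifies each of these finitely many computations. Apply Proposition~\ref{prop:compatible}.
\end{proof}

Let $\DB$ be the program that always defects. The PrudentBot $\PB_\theta$ \citep{Barasz2014,Oesterheld2022} first searches for a proof in $\PA+1$ that $x_2(x_2,\DB)(C)\leq1-\theta$. It then runs $\DUPOC$. Now $\PA+1$ proves that $\DUPOC$, $\CIMCIC$ and $\PB_\theta$ never cooperate with $\DB$, and that $\eGFB$ does so with probability $\epsilon$. For $\theta\leq1-\epsilon$, all four programs therefore pass the test. By Proposition~\ref{prop:tests}, every pair of them cooperates, as \citet{Oesterheld2022} showed.

Next, let $\DUPOC_k$ search only through proofs of length at most $k$ and defect if it finds none. Write $\Box_k$ for provability within this length. For the next proposition only, assume that the proof calculus meets the efficiency assumptions of \citet[Appendix~B]{Critch2022}. Their Lemma~3.6, a version of the bounded L\"ob theorem of \citet{Critch2019}, then gives the following. If $\PA\vdash\forall k>k_1\,(\Box_k\varphi(k)\to\varphi(k))$, then $\PA\vdash\forall k>k_2\ \varphi(k)$ for some $k_2$.

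\begin{proposition}
Let $n=2$ and let $p$ be provably robust. Under the above assumption, $(p,\DUPOC_k)$ yields $(C,C)$ for all sufficiently large $k$.
\end{proposition}

\begin{proof}
By the bounded L\"ob theorem, there is a $k_1$ such that $\PA$ proves that $\DUPOC_k$ cooperates with itself for all $k>k_1$. Let $x=(p,\DUPOC_k)$. Let $\varphi(k)$ be the sentence $p(x)(C)=1$, which is the one that $\DUPOC_k$ tries to prove against $p$.

Reason in $\PA$ and assume $k>k_1$ and $\Box_k\varphi(k)$. Then $\DUPOC_k$ cooperates with $p$. So the three entries of $T(x)$ other than $p(x)$ equal $\delta_C$, and provably so. Hence $\Box\Coop(x)$ and $m(x)=p(x)(C)$. By (G), $m(x)=1$, which is $\varphi(k)$.

The bounded L\"ob theorem now gives $\PA\vdash\forall k>k_2\ \varphi(k)$. Instantiating this fixed proof at $k$ gives a proof of $\varphi(k)$ of length $O(\log k)$. For large $k$, $\DUPOC_k$ thus finds a proof, and both programs cooperate.
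\end{proof}

\subsection{What robustness forces}

The known robust programs either reward proofs or sometimes cooperate with defectors. The characterization shows that this pattern is forced, in the following sense.

\begin{proposition}\label{prop:forced}
Let $p$ be provably robust.
\begin{enumerate}
\item[(a)] If $p$ uses no coins, then $\PA\vdash\forall x\,\big(\Box\Coop(x)\to p(x)=\delta_C\big)$.
\item[(b)] If $n=2$, then $\PA\vdash p(p,\DB)(C)=0\to\Con(\PA)$. So if $p$ never cooperates with $\DB$, then $\PA$ cannot prove this.
\end{enumerate}
\end{proposition}

\begin{proof}
Reason in $\PA$. For (a), assume $\Box\Coop(x)$. If $m(x)<1$, then (G) gives $p(x)(C)>0$, and hence $p(x)=\delta_C$. If $m(x)=1$, then (O) gives $p(x)=p(\bar p)=\delta_C$.

For (b), assume that $\PA$ is inconsistent. Then $\Box\Coop(p,\DB)$, while $m(p,\DB)=0$. By (G), $p(p,\DB)(C)>0$. The last claim follows from G\"odel's second incompleteness theorem.
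\end{proof}

Part (a) derives from robustness the premise with which L\"obian arguments usually begin. Part (b) explains the design of $\PB_\theta$. A test that asked for a $\PA$-proof of certain defection against $\DB$ would reject every provably robust opponent.

\subsection{Compatibility with programs that cannot be verified}

A program may be robust without being amenable to proof. Call $p$ \emph{semantically robust} if (O) and (R) are true when the symbol $\boxdot$ is deleted from both. This asks for more invariance, but for no proofs. For example, every program equivalent to $\eGFB$ is semantically robust, however obscure its code.

For $n=2$, let $L$ be the program that enumerates proofs and cooperates with probability
\[
L(x)(C)=\sup\big\{r\in\mathbb{Q}\cap[0,1]\ :\ \PA\vdash r<x_2(x_2,x_1)(C)\big\},
\]
where $\sup\emptyset=0$. Otherwise it does not halt. This is the probabilistic DUPOC of \citet[Sect.~4.1]{Critch2022} with all thresholds used at once.

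\begin{proposition}\label{prop:semantic}
Semantically robust programs cooperate with each other. For $n=2$, the program $L$ achieves $(C,C)$ against every provably robust program and every semantically robust program. Moreover, against any opponent whatsoever, $L$ cooperates with exactly the same probability as that opponent.
\end{proposition}

\begin{proof}
Read the proofs of Lemma~\ref{lem:monotone} and of the first half of Proposition~\ref{prop:generous} as ordinary arguments, and delete every claim that begins with $\Box$. Those claims served only to meet the hypotheses of (O) and (R). What remains shows that a semantically robust $p$ satisfies
\begin{equation}\label{eq:semantic}
m(x)<1\ \to\ p(x)(C)>m(x)
\end{equation}
for all $x$. Applying this at a minimal entry, as in Proposition~\ref{prop:compatible}, proves the first claim.

The statement $r<x_2(x_2,x_1)(C)$ is $\Sigma_1$, so it is provable exactly if it is true. This proves the last claim.

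Within $\PA$, provably equal tables have the same provable lower bounds, and $\Box\Coop(x)$ gives $L(x)(C)=1$. So $\PA$ proves (O) and (G) for $L$. Hence $L$ is provably robust, and Proposition~\ref{prop:compatible} applies to it. Finally, let $p$ be semantically robust. Both $p$ and $L$ cooperate with themselves, and they cooperate with each other with equal probability. So $m(p,L)=p(p,L)(C)$, and \eqref{eq:semantic} forces this number to be $1$.
\end{proof}

\subsection{Incompatibility when a condition is dropped}

\begin{proposition}
The following hold in the two-player Prisoner's Dilemma.
\begin{enumerate}
\item[(a)] There are two programs that provably satisfy \textup{(O)}, provably cooperate with themselves and are in equilibrium with themselves, but never cooperate with each other.
\item[(b)] For every graph on $\{1,\dots,k\}$ there are programs $q_1,\dots,q_k$ that provably satisfy \textup{(R)} and are in equilibrium with themselves, such that for $i\neq j$, $(q_i,q_j)$ yields $(C,C)$ with probability one if and only if $i$ and $j$ are adjacent.
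\item[(c)] There is a program for which \textup{(O)} and \textup{(R)} are true, but with which $\DUPOC$ never cooperates.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We use an idea of \citet{Kreisel1953}. Take distinct programs $K_1,K_2$ such that $K_i$ outputs $C$ on input $(K_i,K_i)$ and otherwise runs $x_2$ on $(x_2,x_1)$. Provably, $K_i(x)=x_2(x_2,x_1)$ for every $x$, including the exceptional input. This gives (O). An opponent who cooperates with $K_i$ with probability $u$ earns $1+2u\leq3$, so $(K_i,K_i)$ is an equilibrium. Against each other, $K_1$ and $K_2$ recurse forever.

(b) Regard each vertex as adjacent to itself, and let $\epsilon_i=1/(i+1)$. The program $q_i$ cooperates outright with probability $\epsilon_i$. Otherwise it cooperates once it has found both
\begin{itemize}
\item a $\PA$-proof of $x_2(x_2,x_1)(C)=1$, and
\item a proof in $\PA+1$ of $x_2(x_2,\DB)(C)=\epsilon_j$, for some $j$ adjacent to $i$.
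\end{itemize}
If $\PA$ is consistent, the first search never succeeds against $\DB$. So $\PA+1$ proves that $q_j(w,\DB)(C)=\epsilon_j$ for all programs $w$. By soundness, the second search of $q_i$ succeeds against $q_j$ exactly if $i$ and $j$ are adjacent. Adjacent programs therefore cooperate, by L\"ob's theorem applied to the statement that both do. Nonadjacent programs cooperate only with probabilities $\epsilon_i$ and $\epsilon_j$.

Within $\PA$, $\Box(q\equiv q_i)$ implies that the second search succeeds against $q$. So $\PA$ proves that $\boxdot(q\equiv q_i)$ implies $\Box\Coop(\bar q)\to\Coop(\bar q)$. Condition (R) follows as it did from \eqref{eq:converse}. An opponent of $q_i$ either cooperates with probability one or earns at most $1+3\epsilon_i<3$. So $(q_i,q_i)$ is an equilibrium.

(c) Let $0<\epsilon<1$. Let $E$ act like $\eGFB$, except that before simulating it draws $j\geq1$ with probability $2^{-j}$ and loops if $j$ codes a $\PA$-proof of a contradiction. Since $\PA$ is consistent, $E\equiv\eGFB$. So $E$ is semantically robust, and in particular (O) and (R) are true of it. But $\PA$ proves that $E(E,\DUPOC)(C)=1$ implies $\Con(\PA)$. Hence the search of $\DUPOC$ never succeeds.
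\end{proof}

The programs in (b) depart from the prove-and-simulate form only by asking how the opponent treats one fixed third party. That alone allows every pattern of incompatibility.

\section{Conclusion}

Our main results combine as follows.

\begin{theorem}\label{thm:main}
Consider a program game with $n\geq2$ players, a common finite action set and unrestricted running time.
\begin{enumerate}
\item[(a)] If $\PA$ proves \textup{(O)} and \textup{(R)} for each of $p_1,\dots,p_n$, then in the profile $(p_1,\dots,p_n)$ every program halts and plays $C$ with probability one.
\item[(b)] A prove-and-simulate program meets the hypothesis of (a) if and only if $\PA$ proves that it plays $C$ against itself with probability one.
\item[(c)] Let the base game be a symmetric two-player game, such as the Prisoner's Dilemma. If $p$ and $q$ meet the hypothesis of (a), and $(p,p)$ and $(q,q)$ are Nash equilibria, then $(p,q)$ is a Nash equilibrium with outcome $(C,C)$.
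\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:compatible} and the soundness of $\PA$. Part (b) is Proposition~\ref{prop:interface}. For (c), both $(p,p)$ and $(q,q)$ yield $(C,C)$. So no program earns more than the payoff of $(C,C)$ against $p$ or against $q$. By (a), both players earn this payoff in $(p,q)$.
\end{proof}

The compatibility that \citet{Oesterheld2022} found thus extends to any future approach that is provably robust. Designers in this class need to share the target action and a base theory in which their programs can be verified. They do not need to share a method. The theorem leaves two problems untouched: how quickly arbitrary robust programs reach cooperation, and how players coordinate when they disagree about the target.

\appendix

\section{Carrying out the arguments in PA}\label{app}

\paragraph{Probabilities.}
The number $p^t(x)(a)$ is the fraction of the $2^t$ coin sequences of length $t$ on which $p$ outputs $a$ within $t$ steps. It is primitive recursive in all its arguments. For rational $r$, we read $r<p(x)(a)$ as the $\Sigma_1$ formula $\exists t\ r<p^t(x)(a)$. For two such quantities, $u\leq v$ means that every rational below $u$ is below $v$, and $v<u$ is its negation. $\PA$ proves that this order is total, so a finite minimum is attained. Sums, products and the power series in Proposition~\ref{prop:interface} are suprema of finite rational expressions. The identities we use for them follow by counting coin sequences, and the induction on $d$ is an induction on an arithmetical formula.

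\paragraph{Realizing a sequence.}
Given $(\mu_t)$, set $\mu_{-1}=0$. At stage $t$, assign to each action $a$ a fresh subinterval of $[0,1]$ of length $\mu_t(a)-\mu_{t-1}(a)$, and flip one more coin. The coins so far determine a dyadic interval. Output $a$ as soon as this interval lies inside one assigned to $a$. After $t$ coins, the dyadic intervals inside an assigned interval cover all but at most $2^{1-t}$ of its length. So $\PA$ proves that $a$ is output with probability $\sup_t\mu_t(a)$, provided that the sequence is nonnegative and nondecreasing with sums at most $1$.

\paragraph{Self-reference.}
The recursion theorem with parameters gives the programs in Lemma~\ref{lem:monotone} and Proposition~\ref{prop:generous} as primitive recursive functions of the parameters. $\PA$ verifies their defining equations. The programs $z_i$ are made distinct by writing $i$ into their code.

\paragraph{Provability.}
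We use that $\PA$ proves $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$, and $\sigma\to\Box\sigma$ for $\Sigma_1$ formulas $\sigma$. The latter includes $\Box\varphi\to\Box\Box\varphi$. Using a theorem ``under $\Box$'' refers to the rule that $\PA\vdash\forall v\,\varphi(v)$ implies $\PA\vdash\forall v\,\Box\varphi(v)$. Equations for primitive recursive functions are $\Sigma_1$. So under $\Box$, a constructed program may be named either by its numeral or by its construction from the parameters.

\end{document}
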